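# On the Convergence Rates of FDC Derivative Estimators under the IPA Conditions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the cost of a simulation run is continuous in a parameter and that, outside a countable set of parameter values, its derivative is bounded by a square-integrable random variable. Suppose also that the expected cost is twice continuously differentiable. L'Ecuyer and Perron showed that finite differences with common random numbers (FDC), with $n$ replications and a step in $O(n^{-1/2})$, then estimate the derivative with mean square error in $O(1/n)$. We give a short, self-contained proof of their theorem, with the same constants and bias formulas. A level-crossing argument due to Zygmund bounds every difference quotient by one random variable. The same bound gives a central limit theorem whenever the variances of the quotients converge, without the Lindeberg-Feller theorem and without the moment of order $2+\delta$ assumed originally.

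**Keywords:** Simulation; derivative estimation; common random numbers; mean value inequality; dominated convergence

## 1. Introduction

The derivative of an expectation can be estimated by differentiating each sample path, which is infinitesimal perturbation analysis (IPA), or by taking finite differences. With independent runs, finite differences converge more slowly than $n^{-1/2}$ (Zazanis and Suri 1993). Common random numbers can improve the rate (Glynn 1989, Glasserman and Yao 1992). L'Ecuyer and Perron (1990), cited below as LP, proved that they restore the rate $n^{-1/2}$ under the usual sufficient conditions for IPA, provided that the expected cost is twice continuously differentiable and the step is small enough. An extended version appeared as L'Ecuyer and Perron (1994), and textbook accounts are in Glasserman (2004, Chapter 7) and Asmussen and Glynn (2007, Chapter VII). Our numbering and comparisons refer to the 1990 report. We have not compared its statements with those of the journal version.

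The purpose of this note is to prove LP's main result, their Theorem 2, and its two companions from first principles. LP's proofs rest on three outside results:

- the mean value inequality with a countable exceptional set (Dieudonné 1969, Section 8.5);
- the unbiasedness theorem of L'Ecuyer (1990);
- the Lindeberg-Feller theorem, whose hypothesis they check by a moment estimate of order $2+\delta$.

The first of these is equivalent to the variance bound in the main theorem (see Section 5.1), so a complete proof has to include it. Dieudonné proves it by enumerating the exceptional points, giving the $k$-th one a tolerance $\varepsilon 2^{-k}$, and running a continuation argument along the interval.

We use none of the three. The enumeration and the continuation argument are replaced by the choice of one level that the exceptional points miss. The other two results are each replaced by one application of dominated convergence. Central differences are treated as averages of one-sided ones, so they need no separate argument. Apart from dominated convergence, the tools are the intermediate value theorem, Taylor's formula and, for the limit law only, Lévy's continuity theorem.

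The ingredients are classical. The choice of a level is the idea of Zygmund's monotonicity lemma (Saks 1937, Chapter VI, §7). The characteristic function computation is the standard one for i.i.d. sums (Durrett 2019, Section 3.4), and dominated convergence is the standard justification of IPA (Glasserman 1988, L'Ecuyer 1990). The plan of bounding the variance pathwise and expanding the bias is LP's, and a reader who grants Dieudonné's theorem will find the rest of our proof of Theorem 2 close to theirs. Our contribution is the shorter complete argument, together with the weaker moment condition that it yields in Theorem 3.

Section 2 defines the estimators. Section 3 proves the pathwise bound and the convergence rates, and Section 4 gives the limit laws. Section 5 contains examples, one of which shows that four clauses of LP's Theorem 3 must be corrected.

## 2. IPA and FDC estimators

Let $(\Omega,\Sigma,P)$ be a probability space. For each $\theta$ in an open interval $\Theta$, let $h(\theta,\cdot)$ be an integrable random variable with mean $\alpha(\theta)$. We estimate $\alpha'(\theta_0)$, assumed to exist, from independent sample points $\omega_1,\dots,\omega_n$ with law $P$. Primes denote derivatives in $\theta$.

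For a step $c\ne0$ of either sign, put

$$q(c,\omega)=\frac{h(\theta_0+c,\omega)-h(\theta_0,\omega)}{c}.$$

Given $c_n>0$, one replication of *forward* FDC, *central* FDC, or IPA returns, respectively,

$$Q_n^{\rm F}(\omega)=q(c_n,\omega),\qquad Q_n^{\rm C}(\omega)=\frac{q(c_n,\omega)+q(-c_n,\omega)}{2},\qquad Q^{\rm P}(\omega)=h'(\theta_0,\omega).\tag{1}$$

Note that $Q_n^{\rm C}$ is the usual quotient $[h(\theta_0+c_n,\omega)-h(\theta_0-c_n,\omega)]/(2c_n)$. The variances of these three variables are written $\sigma_{\rm F}^2(c_n)$, $\sigma_{\rm C}^2(c_n)$ and $\sigma_{\rm P}^2$. We drop the labels when a statement does not depend on the scheme.

The estimator is $Y_n=n^{-1}\sum_{j=1}^nQ_n(\omega_j)$, and its bias is $B_n=E[Q_n]-\alpha'(\theta_0)$. By independence, its mean square error is

$$R_n=E[(Y_n-\alpha'(\theta_0))^2]=\operatorname{Var}(Q_n)/n+B_n^2.\tag{2}$$

The *difference interval* $I_n$ is $[\theta_0,\theta_0+c_n]$ for the forward scheme and $[\theta_0-c_n,\theta_0+c_n]$ for the central one.

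## 3. A pathwise bound and the convergence rates

We work under LP's assumption.

ASSUMPTION A1($\nu$). There are an open neighborhood $\Upsilon\subseteq\Theta$ of $\theta_0$, an event $\Xi$ of probability one, and a random variable $\Gamma\ge0$ with $K(\nu)=E[\Gamma^\nu]<\infty$, such that the following holds for every $\omega\in\Xi$. The function $h(\cdot,\omega)$ is continuous on $\Upsilon$. At each $\theta\in\Upsilon$ outside a countable set $N(\omega)$, it is differentiable and $|h'(\theta,\omega)|\le\Gamma(\omega)$. ∎

The set $N(\omega)$ may be dense, and it may contain $\theta_0$.

LEMMA 1. *Under* A1(2), *if $\omega\in\Xi$ and $[x,y]\subset\Upsilon$, then $|h(y,\omega)-h(x,\omega)|\le\Gamma(\omega)(y-x)$. In particular, for both FDC schemes,*

$$|Q_n|\le\Gamma\quad\text{on }\Xi,\text{ whenever } I_n\subset\Upsilon.\tag{3}$$

PROOF. Suppose that the inequality fails. After changing the sign of $h$ if necessary, there is an $m>\Gamma(\omega)$ for which $g(t)=h(t,\omega)-mt$ satisfies $g(x)<g(y)$. Choose a level $v\in(g(x),g(y))$ outside the countable set $g(N(\omega))$, and let $s$ be the first point of $[x,y]$ at which the continuous function $g$ equals $v$. By the choice of $v$, we have $s\notin N(\omega)$, so $g'(s)$ exists and $g'(s)\le\Gamma(\omega)-m<0$. But $s>x$ and $g<g(s)$ on $[x,s)$, so $g'(s)\ge0$, a contradiction. ∎

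The first theorem concerns IPA. It needs $h'(\theta_0,\omega)$ to exist almost surely, since the estimator is otherwise undefined. LP leave this condition implicit. It is not used in Theorems 2 and 3.

THEOREM 1. *Assume* A1(2), *and suppose that $h'(\theta_0,\omega)$ exists almost surely. Then $Q^{\rm P}$ is unbiased, $\sigma_{\rm P}^2\le K(2)$, and $R_n^{\rm P}=\sigma_{\rm P}^2/n$. Moreover, if $c_n\to0$, both $\sigma_{\rm F}^2(c_n)$ and $\sigma_{\rm C}^2(c_n)$ converge to $\sigma_{\rm P}^2$.*

PROOF. Let $c_n\to0$. For either FDC scheme, $Q_n\to Q^{\rm P}$ almost surely. By (3), $|Q^{\rm P}|\le\Gamma$ almost surely, and dominated convergence gives $Q_n\to Q^{\rm P}$ in $L^2$. Hence the means and the variances converge. Finally, $E[Q_n]\to\alpha'(\theta_0)$ by the definition of the derivative. ∎

We come to the main theorem.

THEOREM 2. *Assume* A1(2), *and let $\alpha$ be twice continuously differentiable in $\Upsilon$. For either FDC scheme, if $I_n\subset\Upsilon$, then $\sigma^2(c_n)\le K(2)$ and $R_n=\sigma^2(c_n)/n+B_n^2$, where*

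$$B_n^{\rm F}=\frac{\alpha''(\xi^+)\,c_n}{2},\qquad B_n^{\rm C}=\frac{[\alpha''(\xi^+)-\alpha''(\xi^-)]\,c_n}{4}\tag{4}$$

*for some $\xi^+\in[\theta_0,\theta_0+c_n]$ and $\xi^-\in[\theta_0-c_n,\theta_0]$. Hence $R_n\in O(1/n)$ for both schemes if $c_n\in O(n^{-1/2})$.*

*If $\alpha$ is also three times continuously differentiable near $\theta_0$, then as soon as $I_n$ lies in that neighborhood,*

$$B_n^{\rm C}=\frac{[\alpha'''(\xi^+)+\alpha'''(\xi^-)]\,c_n^2}{12}\tag{5}$$

*for possibly different points $\xi^\pm$ of the same intervals. In that case, $R_n^{\rm C}\in O(1/n)$ if $c_n\in O(n^{-1/4})$.*

PROOF. By (3), $\sigma^2(c_n)\le E[Q_n^2]\le K(2)$. Put $b(c)=E[q(c,\omega)]-\alpha'(\theta_0)$. Taylor's formula with Lagrange remainder gives, with two and three derivatives respectively,

$$b(c)=\frac{\alpha''(\xi)\,c}{2}\qquad\text{and}\qquad b(c)=\frac{\alpha''(\theta_0)\,c}{2}+\frac{\alpha'''(\xi)\,c^2}{6},$$

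each for some $\xi$ between $\theta_0$ and $\theta_0+c$. By (1), $B_n^{\rm F}=b(c_n)$ and $B_n^{\rm C}=[b(c_n)+b(-c_n)]/2$, which gives (4) and (5). The derivatives in these formulas are bounded near $\theta_0$, so the rates follow from (2). ∎

## 4. Limit distributions

Write $\Rightarrow$ for convergence in distribution, $Z$ for a standard normal variable, and $T_n=n^{1/2}(Y_n-\alpha'(\theta_0))$. We use two textbook facts (Durrett 2019, Sections 3.3 and 3.4). First, if complex numbers $z_n$ converge to $z$, then $(1+z_n/n)^n\to e^z$. Second, if the characteristic functions of $X_n$ converge pointwise to that of $X$, then $X_n\Rightarrow X$ (Lévy's theorem).

THEOREM 3. *Assume* A1(2) *and $c_n\to0$. For the FDC scheme considered, suppose that $\sigma^2(c_n)\to\sigma^2$, where $\sigma\ge0$. Then $\sigma^2\le K(2)$ and*

$$n^{1/2}(Y_n-E[Y_n])\Rightarrow\sigma Z.\tag{6}$$

*When $\alpha$ is twice continuously differentiable near $\theta_0$:*

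*a) if $n^{1/2}c_n\to\infty$ and $\alpha''(\theta_0)\ne0$, then $|T_n^{\rm F}|\to\infty$ in probability;*

*b) if $n^{1/2}c_n\to0$, then $T_n\Rightarrow\sigma Z$, for either scheme;*

*c) if $n^{1/2}c_n\to\gamma\in(0,\infty)$, then $T_n^{\rm F}\Rightarrow\sigma_{\rm F}Z+\alpha''(\theta_0)\gamma/2$.*

*When $\alpha$ is three times continuously differentiable near $\theta_0$:*

*d) if $n^{1/4}c_n\to\infty$ and $\alpha'''(\theta_0)\ne0$, then $|T_n^{\rm C}|\to\infty$ in probability;*

*e) if $n^{1/4}c_n\to0$, then $T_n^{\rm C}\Rightarrow\sigma_{\rm C}Z$;*

*f) if $n^{1/4}c_n\to\gamma\in(0,\infty)$, then $T_n^{\rm C}\Rightarrow\sigma_{\rm C}Z+\alpha'''(\theta_0)\gamma^2/6$.*

PROOF. Take $n$ large enough that $I_n\subset\Upsilon$. By (3), $\sigma^2\le K(2)$, and $X_n=Q_n-E[Q_n]$ is bounded in absolute value by the square-integrable variable $W=\Gamma+E[\Gamma]$. Define $r$ by $r(0)=0$ and

$$e^{ix}=1+ix-x^2/2+x^2r(x).$$

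This function is continuous and tends to $1/2$ at infinity, so it is bounded. Fix a real $t$, and let $\varphi_n=E[\exp(itX_n/\sqrt n)]$. Since $E[X_n]=0$,

$$n(\varphi_n-1)=-t^2\sigma^2(c_n)/2+t^2E\big[X_n^2\,r(tX_n/\sqrt n)\big].$$

The last integrand has modulus at most $W^2\sup|r|$. It tends to zero almost surely, because $|X_n|\le W$ and $r(0)=0$. Dominated convergence gives $n(\varphi_n-1)\to-t^2\sigma^2/2$, hence $\varphi_n^n\to e^{-t^2\sigma^2/2}$. As $\varphi_n^n$ is the characteristic function at $t$ of the left side of (6), this proves (6).

The variable $T_n$ is the left side of (6) plus the constant $n^{1/2}B_n$. By (4),

$$n^{1/2}B_n^{\rm F}=n^{1/2}c_n\,[\alpha''(\theta_0)/2+o(1)],\qquad n^{1/2}B_n^{\rm C}=n^{1/2}c_n\cdot o(1),$$

which gives (a)–(c). By (5),

$$n^{1/2}B_n^{\rm C}=(n^{1/4}c_n)^2\,[\alpha'''(\theta_0)/6+o(1)],$$

which gives (d)–(f). ∎

LP assume A1$(2+\delta)$ and $\sigma>0$, and neither is needed here. By Theorem 1, the hypothesis on the variances holds automatically, with $\sigma=\sigma_{\rm P}$, whenever $h'(\theta_0,\omega)$ exists almost surely.

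Our statement also corrects theirs in two respects. Clauses (a) and (d) require a nonzero derivative. Clauses (d)–(f), which concern the central scheme, are printed in LP with $Y_n^{\rm F}$, $\sigma_{\rm F}$ and the normalization $n^{1/4}$, where $Y_n^{\rm C}$, $\sigma_{\rm C}$ and $n^{1/2}$ are needed. Section 5.2 shows that the printed versions fail.

## 5. Examples

In these examples $\theta_0=0$ and $\alpha\equiv0$.

### 5.1. A random sign

Let $f$ be continuous on $\mathbb R$, with $|f'|\le M$ outside a countable set. Let $\omega=\pm1$ with equal probabilities, and put $h(\theta,\omega)=\omega f(\theta)$. Then A1(2) holds with $K(2)=M^2$, and

$$\sigma_{\rm F}^2(c)=\left[\frac{f(c)-f(0)}{c}\right]^2.$$

The bound $\sigma_{\rm F}^2(c)\le K(2)$ thus says exactly that $|f(c)-f(0)|\le Mc$. So the main theorem contains the real-valued mean value inequality with a countable exceptional set. This is why we prove Lemma 1 instead of quoting it.

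### 5.2. A linear cost

Let $h(\theta,\omega)=\theta\omega$, where $\omega$ is a real random variable with mean zero. For every choice of $c_n$, all three estimators equal the sample mean of $\omega_1,\dots,\omega_n$.

If $\omega$ is a random sign, every hypothesis of LP's Theorem 3 holds, with $\sigma=1$. Yet $n^{1/2}Y_n\Rightarrow Z$ and $n^{1/4}Y_n\to0$ in probability, whatever the steps. This contradicts (a) and (d) without the conditions on the derivatives, and it contradicts (d)–(f) with the normalization $n^{1/4}$.

If instead $E[|\omega|^\nu]$ is finite exactly for $\nu<2$, then A1($\nu$) holds for every positive $\nu<2$, while $R_n=\infty$. The exponent 2 in the assumption therefore cannot be lowered.

### 5.3. A cost with no IPA estimator

Let $\omega$ be uniform on $[0,2\pi]$. Put $h(0,\omega)=0$ and $h(\theta,\omega)=\theta\cos(\omega+\ln|\theta|)$ for $\theta\ne0$. Then A1(2) holds with $\Gamma=\sqrt2$ and $N(\omega)=\{0\}$.

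The quotient $q(c,\omega)=\cos(\omega+\ln|c|)$ has variance $1/2$ for every $c$, so Theorems 2 and 3 apply to both schemes. However, $q(c,\omega)$ has no limit as $c\to0$, from either side, for any $\omega$. A proof that approximates FDC by IPA would miss this case. The proofs above cover it, because they use only the bound (3) and never the convergence of the quotients.

## 6. Conclusion

Under A1(2), one level crossing shows that all the difference quotients near $\theta_0$ are bounded by the same square-integrable variable. Squaring this bound controls the variance. When $\alpha$ is twice continuously differentiable and $c_n\in O(n^{-1/2})$, Taylor's formula then gives a mean square error in $O(1/n)$. Dominated convergence with the same bound gives the unbiasedness of IPA when that estimator exists, and the asymptotic normality of FDC when the variances converge.
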